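\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Par}{\mathcal{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cl}{c_{\mathrm{l}}}
\newcommand{\cu}{c_{\mathrm{u}}}
\newcommand{\hb}{\hat{\beta}_n}

\begin{document}

\begin{center}
{\LARGE A Short Proof for the One-bit Locally Private Quasi-MLE: Its Asymptotic Normality and Exact Scope\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
Under local differential privacy (LDP), a curator sees only randomized records.
Ono, Minami and Hino built quasi-maximum likelihood estimators (QMLEs) for regression from one-bit submissions, and derived their consistency and asymptotic normality from White's general theorems.
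We give a short self-contained proof that treats public and private explanatory variables at once and uses only part of the original assumptions.
Unlike the textbook argument, it needs no finite covering, no separation of the maximum, and no differentiation under an expectation.
The limiting covariance involves the inverse of the expected Hessian.
We show that the original assumptions do not guarantee that this inverse exists, and that there is no limit law at rate $\sqrt n$ when it does not.
Our proof therefore covers every case in which the original conclusion holds.

\section{INTRODUCTION}

In a survey run under local differential privacy (LDP), each user randomizes her record before it leaves her device \citep{KLNRS,DJW}.
A curator who never sees a raw record can hardly verify a statistical model.
She needs an estimator whose error is understood even when the model is wrong.

\citet{OMH} proposed such an estimator for regression.
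Each user truncates her objective variable and reports one random bit.
The explanatory variables $\bX$ are either public or reported with one bit each.
The main result of that paper is that the resulting quasi-maximum likelihood estimator (QMLE) $\hb$ converges almost surely to the maximizer $\beta^*$ of the expected log-likelihood, and that
\begin{equation}\label{eq:main}
  \sqrt n(\hb-\beta^*)\to\mathcal N(0_d,\,A^{-1}BA^{-1})
\end{equation}
in distribution.
Here $A$ is the expected Hessian and $B$ is the second moment of the score, both at $\beta^*$.
These are their Theorems~3 and~4 for public $\bX$, and Theorems~5 and~6 for private $\bX$.

The existing proof has three drawbacks.
(i) It checks six conditions of \citet{White}, once for each protocol, and leaves the probabilistic work to White's theorems.
(ii) One of those conditions asks for an integrable bound on the squared score, whereas for public $\bX$ such a bound is assumed only for the first power.
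(iii) It deduces that $A$ is invertible from the uniqueness of the maximizer, and this deduction is not valid.

The shortest earlier way we know to carry out the work behind (i) is the textbook route; see \citet[Sections 2 and 3]{NM} or, for correct models, \citet[Chapters 16--18]{Ferguson}.
One proves a uniform law of large numbers by a finite covering, shows that the expected log-likelihood is continuous and has a separated maximum, and obtains consistency.
One then expands the score, controls the Hessian by the uniform law and the continuity of its mean, and differentiates under the expectation to see that the score has mean zero.

We shorten this route in two places.
First, the argument only ever evaluates sample averages along converging parameters.
That limit follows directly from the ordinary strong law, and it gives both consistency and the convergence of the Hessian.
Second, the mean of the score need not be computed, because the expansion of the likelihood equation already forces it to vanish.
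Table~\ref{tab:steps} lists the steps that disappear.
The remaining integrability questions, including (ii), are settled by one fact common to both protocols: the likelihood of a submitted bit lies between a positive constant and~$1$.

\begin{table}[t]
\centering
\caption{Steps in a complete proof of consistency and \eqref{eq:main}.}\label{tab:steps}
\medskip
\begin{tabular}{l|c|c}
Step & Textbook route & Ours\\\hline\hline
Strong law for suprema over small balls & yes & yes\\
Finite covering, to obtain a uniform law & yes & no\\
Continuity of the expected log-likelihood & yes & no\\
Separation of the maximum & yes & no\\
Continuity of the expected Hessian & yes & no\\
Differentiation under the expectation & yes & no\\
Expansion of the score, central limit theorem & yes & yes
\end{tabular}
\end{table}

Our contributions are (i) this proof, which is complete in Sections~\ref{ssec:cons} and~\ref{ssec:normal}, and (ii) a demonstration that the invertibility of $A$, which \eqref{eq:main} presupposes, can be neither derived nor dispensed with.
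For quantile regression, we also replace the original case-by-case integration with a single formula.

The tools we use are classical, and what we claim is the shorter argument assembled from them.
Suprema over small balls go back to \citet{Wald}.
Our Lemma~\ref{lem:joint} is the continuous case of the epigraphical strong laws of \citet{AW} and \citet{Hess}, who used them to prove consistency.
On a compact set it is equivalent to the uniform law of \citet{Jennrich} with a continuous limit; our saving comes from never passing to that form and back.
The expansion of the score is due to \citet{Cramer}, and we use the integral form found in \citet{Ferguson}.
The sandwich covariance is due to \citet{Huber} and \citet{White}.
That a consistent root forces an estimating equation to be unbiased is folklore.
Our gradient bound is the interpolation argument of \citet{Landau}, and our use of Fatou's lemma is a standard proof of the theorem of \citet{Scheffe}.

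Other approaches to asymptotic normality need more machinery or more structure.
Theorem~5.23 of \citet{Vaart} rests on empirical process theory, and his Theorem~5.41 requires a third derivative of the log-likelihood.
The method of \citet{HP} requires concavity, which one-bit log-likelihoods may lack.
\citet{Kuchibhotla} locates a root near the target with a fixed point theorem; that root must still be identified with the global maximizer.
The recent work of \citet{LH} on locally private quantile regression concerns a different, online estimator.

Section~\ref{sec:prelim} writes the two protocols in a common form.
Section~\ref{sec:proof} gives the proof and discusses its scope.
Section~\ref{sec:example} treats quantile regression, and Section~\ref{sec:conclusion} concludes.

\section{PRELIMINARIES}\label{sec:prelim}

The curator's observations $(W_i,Z_i)$, $i=1,2,\dots$, are independent with common distribution $P$.
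We write $Pg$ for the expectation of $g(W_1,Z_1)$, and $P_ng=n^{-1}\sum_{i=1}^n g(W_i,Z_i)$.
The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\nabla$ acts on $\beta$.
Conditional distributions are understood to be Markov kernels.

Besides calculus, Fatou's lemma, dominated convergence and Slutsky's lemma, we use two results.
The strong law states that $P_ng\to Pg$ almost surely if $P\|g\|<\infty$.
The central limit theorem states that $\sqrt n\,P_ng\to\mathcal N(0,Pgg^\top)$ if $Pg=0$ and $P\|g\|^2<\infty$.

\subsection{Local Differential Privacy}

Fix $\cl<\cu$ and a privacy budget $\eta>0$.
Let $t(y)=\min\{\max\{y,\cl\},\cu\}$ and $C_\eta=(e^\eta+1)/(e^\eta-1)$.
Truncation followed by the bit flip \citep{Ding} turns $y\in\Real$ into a bit with distribution
\[
  Q(1|y)=1-Q(0|y)=\frac12+\frac{t(y)-(\cu+\cl)/2}{(\cu-\cl)C_\eta}.
\]
Both probabilities lie in $[\delta,1-\delta]$, where $\delta=1/(e^\eta+1)$.
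Changing $y$ thus changes them by a factor of at most $e^\eta$, which is the definition of $\eta$-LDP.

\subsection{One-bit Quasi-Maximum Likelihood Estimator}\label{ssec:qmle}

The users hold independent copies of $(\bX,Y)\in\Real^k\times\Real$, and each has total budget $\epsilon$.
The curator models $Y$ given $\bX=\bx$ by densities $f_\beta(y|\bx)$ with respect to a measure $\nu$, where $\beta$ ranges over a compact set $\Par\subset\Real^d$.
The model need not be correct.
In both protocols the curator receives $Z\sim Q(\cdot|Y)$ and a variable $W$, and she assigns to $\bX$ a distribution $\pi(\cdot|W)$ that does not depend on $\beta$.

With public $\bX$, we have $\eta=\epsilon$ and $W=\bX$, and $\pi(\cdot|w)$ is the point mass at $w$.

With private $\bX$, we have $\eta=\epsilon/(k+1)$.
Using independent randomness, the user draws $W\in\{-1,1\}^k$ from
\[
  R(w|\bx)=\prod_{j=1}^k\Bigl(\frac12+\frac{\bar x_jw_j}{2C_\eta}\Bigr),
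\]
where $\bar x_j$ is $x_j$ truncated to $[-1,1]$.
The curator fixes a provisional distribution $\hat F_\bX$ and sets $\pi(d\bx|w)=R(w|\bx)\hat F_\bX(d\bx)/\hat p(w)$, where $\hat p(w)>0$ is the normalizing constant.

In either case, the model probability of the bit and its logarithm are
\begin{equation}\label{eq:q}
  q_\beta(w,z)=\iint Q(z|y)f_\beta(y|\bx)\,\nu(dy)\,\pi(d\bx|w),
  \qquad m_\beta=\log q_\beta .
\end{equation}
Since $q_\beta(w,z)$ is an average of values $Q(z|y)$,
\begin{equation}\label{eq:bit}
  \delta\le q_\beta\le1,\qquad q_\beta(w,0)+q_\beta(w,1)=1 .
\end{equation}
The QMLE $\hb$ is any measurable maximizer of $P_nm_\beta$ over $\Par$.

\citet{OMH} denote $q_\beta(w,1)$ by $\Lambda_\epsilon(\beta,w)$ for public $\bX$ and by $\Phi(\beta,w)$ for private $\bX$.\footnote{We read ``argmin'' in their definition of the private estimator as ``argmax'', and ``surely'' in their Theorem~3 as ``almost surely''. They write the private budget both as $\epsilon/(k+1)$ and as $\epsilon/(d+1)$; our proof works for any $\eta>0$ and any $P$.}
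Their log-likelihood is $m_\beta$ plus either the log-density of $\bX$ or $\log\hat p(w)$.
This term is free of $\beta$ and has finite mean under their assumptions.
Omitting it changes neither the maximizers nor any derivative.

\section{PROPOSED PROOF}\label{sec:proof}

We establish consistency and then asymptotic normality, using only \eqref{eq:q} and \eqref{eq:bit} from the protocols.
Afterwards, we compare our assumptions with the original ones.

\subsection{Consistency}\label{ssec:cons}

Two conditions suffice.

\begin{assumption}\label{asm:cont}
For every $\bx$ and $y$, the density $f_\beta(y|\bx)$ is continuous in $\beta$.
\end{assumption}

\begin{assumption}\label{asm:unique}
The function $\beta\mapsto Pm_\beta$ has exactly one maximizer $\beta^*$ in $\Par$.
\end{assumption}

By Fatou's lemma in \eqref{eq:q}, both $q_\beta(w,0)$ and $q_\beta(w,1)$ are lower semicontinuous in $\beta$.
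Their sum is $1$, so both are continuous.
By \eqref{eq:bit}, $m_\beta$ is therefore continuous in $\beta$ and uniformly bounded.
This lets us apply the following form of the strong law.

\begin{lemma}\label{lem:joint}
Let $K\subset\Real^d$.
Let $g_\beta(w,z)\in\Real$ be measurable in $(w,z)$ and continuous in $\beta\in K$, with $P\sup_{\beta\in K}|g_\beta|<\infty$.
Then, almost surely,
\[
  \lim_{n\to\infty,\ \beta\to b}P_ng_\beta=Pg_b\qquad\text{for all }b\in K .
\]
\end{lemma}

\begin{proof}
For each open ball $V$ with rational center and radius that meets $K$, let $g_V=\sup_{\beta\in V\cap K}g_\beta$.
By continuity this is a countable supremum, so it is measurable.
Almost surely, $P_ng_V\to Pg_V$ for all these countably many $V$.
On that event, whenever $b\in V\cap K$,
\[
  \limsup_{n\to\infty,\ \beta\to b}P_ng_\beta\le Pg_V .
\]
As $V$ shrinks to $b$, the right side tends to $Pg_b$ by dominated convergence.
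The same argument for $-g$ gives the lower bound.
\end{proof}

Fix a sample sequence for which the lemma holds with $g=m$ and $K=\Par$.
Suppose that a subsequence of $\hb$ converges to $b$.
Passing to the limit along it in $P_nm_{\hb}\ge P_nm_{\beta^*}$ gives $Pm_b\ge Pm_{\beta^*}$, so $b=\beta^*$.
Since $\Par$ is compact, this proves the first theorem.

\begin{theorem}\label{thm:cons}
In either protocol, Assumptions~\ref{asm:cont} and~\ref{asm:unique} imply that $\hb\to\beta^*$ almost surely.
\end{theorem}

\subsection{Asymptotic Normality}\label{ssec:normal}

We add one local condition.

\begin{assumption}\label{asm:smooth}
The set $\Par$ contains a closed ball $U$ of radius $2r>0$ centered at $\beta^*$.
For each $(w,z)$, the function $q_\beta(w,z)$ is twice continuously differentiable on $U$, and $P\sup_{\beta\in U}\|\nabla^2q_\beta\|<\infty$.
\end{assumption}

We first bound the derivatives of $m_\beta$ on the closed ball $K$ of radius $r$ centered at $\beta^*$.
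Let $G=r^{-2}+\sup_{\beta\in U}\|\nabla^2q_\beta\|$, an integrable function of $(w,z)$, and let $\tau=G^{-1/2}\le r$.
For $\beta\in K$ and a unit vector $v$, Taylor's formula and \eqref{eq:bit} give
\[
  \tau\,|v^\top\nabla q_\beta|\le|q_{\beta+\tau v}-q_\beta|+\tfrac12G\tau^2\le\tfrac32 .
\]
Hence $\|\nabla q_\beta\|^2\le3G$.
Since $\nabla m_\beta=\nabla q_\beta/q_\beta$ and $\nabla^2m_\beta=\nabla^2q_\beta/q_\beta-\nabla m_\beta\nabla m_\beta^\top$, we obtain
\begin{equation}\label{eq:envelope}
  \|\nabla m_\beta\|^2\le3G/\delta^2,\qquad\|\nabla^2m_\beta\|\le4G/\delta^2\qquad(\beta\in K).
\end{equation}
In particular, with the score $s=\nabla m_{\beta^*}$, the matrices
\[
  A=P\nabla^2m_{\beta^*},\qquad B=Pss^\top
\]
are finite.

Next, let $h_n=\hb-\beta^*$.
By Theorem~\ref{thm:cons}, almost surely $h_n\to0$.
For all large $n$, the maximizer $\hb$ thus lies in $K$, and so $P_n\nabla m_{\hb}=0$.
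The fundamental theorem of calculus turns this equation into
\begin{equation}\label{eq:key}
  P_ns=-H_nh_n,\qquad\text{where}\quad H_n=\int_0^1P_n\nabla^2m_{\beta^*+uh_n}\,du .
\end{equation}
(Set $H_n=A$ when $\hb\notin K$.)
By \eqref{eq:envelope}, Lemma~\ref{lem:joint} applies on $K$ to each entry of $\nabla^2m_\beta$.
Since $\beta^*+uh_n\to\beta^*$ uniformly in $u\in[0,1]$, it gives $H_n\to A$ almost surely.

We now use \eqref{eq:key} twice.
Its right side tends to $0$, and its left side tends to $Ps$ by the strong law.
Hence $Ps=0$, and the central limit theorem gives
\begin{equation}\label{eq:clt}
  \sqrt n\,P_ns\to\mathcal N(0_d,B).
\end{equation}
If $A$ is invertible, \eqref{eq:key} also shows that, almost surely, $\sqrt n\,h_n=-H_n^{-1}\sqrt n\,P_ns$ for all large $n$, with $H_n^{-1}\to A^{-1}$.
Slutsky's lemma and the symmetry of $A$ complete the proof of the main theorem.

\begin{theorem}\label{thm:normal}
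In either protocol, let Assumptions~\ref{asm:cont}--\ref{asm:smooth} hold.
Then $A$ and $B$ are finite and, whenever $A^{-1}$ exists,
\[
  \sqrt n(\hb-\beta^*)\to\mathcal N(0_d,\,A^{-1}BA^{-1}).
\]
\end{theorem}

\subsection{Remark and Limitation}\label{ssec:remark}

Our Assumptions~\ref{asm:cont} and~\ref{asm:unique} are Assumptions~9 and~11 of \citet{OMH}.
Our Assumption~\ref{asm:smooth} follows from their Assumptions~12--14 for public $\bX$, and from their Assumptions~14, 17 and~18 for private $\bX$.
Those conditions say that $\beta^*$ is interior, that $q_\beta$ is twice continuously differentiable, and that its derivatives have integrable bounds.
(The bounds are uniform in $\beta$, as in their Assumption~5, which these conditions serve to verify.)
Thus Theorem~\ref{thm:cons} contains their Theorems~3 and~5, and Theorem~\ref{thm:normal} contains their Theorems~4 and~6.

Several of their conditions were not used.
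These are the bounds on the first derivative, the density and entropy conditions (their Assumptions~7, 8, 10 and~16), and the non-singularity of $P\nabla q_{\beta^*}\nabla q_{\beta^*}^\top$ (their Assumptions~15 and~19).

The limitation concerns $A^{-1}$.
The limit \eqref{eq:main} has no meaning without it, and the original paper argues that it exists because the maximum is unique.
A unique maximum can, however, be flat to second order, and this does happen for one-bit likelihoods.

\begin{lemma}\label{lem:example}
For each protocol and each $\epsilon>0$, there are a model and a true distribution that satisfy all the assumptions of the corresponding Theorem~4 or~6 of \citet{OMH}, and for which $A=0$.
\end{lemma}

Moreover, no other covariance matrix can rescue the conclusion in such a case.

\begin{lemma}\label{lem:singular}
Let Assumptions~\ref{asm:cont}--\ref{asm:smooth} hold, and let $P\nabla q_{\beta^*}\nabla q_{\beta^*}^\top$ be non-singular.
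If $A$ is singular, then $\sqrt n\|\hb-\beta^*\|\to\infty$ in probability.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:remark}; neither is needed for Theorems~\ref{thm:cons} and~\ref{thm:normal}.
Under the original assumptions, $\sqrt n(\hb-\beta^*)$ therefore has a limit law if and only if $A$ is invertible.
Theorem~\ref{thm:normal} omits no case in which the original conclusion is true.

For a correct model the issue does not arise.
If $\Pr(Z=z|W=w)=q_{\beta^*}(w,z)$, then the conditional mean of $\nabla^2q_{\beta^*}/q_{\beta^*}$ given $W=w$ is $\sum_z\nabla^2q_{\beta^*}(w,z)=0$.
Hence $-A=B\succeq P\nabla q_{\beta^*}\nabla q_{\beta^*}^\top$, and the original assumptions do make $A$ invertible.

\section{EXAMPLE: QUANTILE REGRESSION}\label{sec:example}

We verify our conditions for the example of \citet{OMH}.
Let $k=d$, $\alpha\in(0,1)$ and $\sigma>0$.
The model is $f_\beta(y|\bx)=\varphi(y-\beta^\top\bx)$, where
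\[
  \varphi(u)=\frac{\alpha(1-\alpha)}{\sigma}\exp\Bigl(-\frac{\max\{\alpha u,(\alpha-1)u\}}{\sigma}\Bigr)
\]
is the asymmetric Laplace density.
Assumption~\ref{asm:cont} holds because $\varphi$ is continuous.
Define $\Psi(\theta)=\int Q(1|y)\varphi(y-\theta)\,dy$.

\begin{lemma}\label{lem:Psi}
The function $\Psi$ has the bounded continuous second derivative
\[
  \Psi''(\theta)=\frac{\varphi(\cl-\theta)-\varphi(\cu-\theta)}{(\cu-\cl)C_\eta}.
\]
\end{lemma}

Appendix~\ref{app:Psi} gives the computation.

\subsection{With Public $\bX$}

Here $q_\beta(\bx,1)=\Psi(\beta^\top\bx)$, whose Hessian is $\Psi''(\beta^\top\bx)\bx\bx^\top$.
A second moment of $\bX$ thus supplies the bound in Assumption~\ref{asm:smooth}.
This includes the uniform design on $[-1,1]^d$ used in the original paper.

\begin{corollary}
Suppose that $\mathbb E\|\bX\|^2<\infty$, that Assumption~\ref{asm:unique} holds with $\beta^*$ interior to $\Par$, and that $A$ is invertible.
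Then $\hb\to\beta^*$ almost surely, and \eqref{eq:main} holds.
\end{corollary}

\subsection{With Private $\bX$}

Let $\hat F_\bX$ have finite support; the original paper takes it uniform on $\{-1,1\}^d$.
Then $q_\beta(w,1)$ is a finite mixture of the functions $\Psi(\beta^\top\bx)$, with weights free of $\beta$.
Its Hessian is therefore continuous and bounded.

\begin{corollary}
Suppose that $\hat F_\bX$ has finite support, that Assumption~\ref{asm:unique} holds with $\beta^*$ interior to $\Par$, and that $A$ is invertible.
Then $\hb\to\beta^*$ almost surely, and \eqref{eq:main} holds.
\end{corollary}

\section{CONCLUSION}\label{sec:conclusion}

We proved the consistency and asymptotic normality of both one-bit QMLEs from one lemma and one identity.
The lemma gives the limits of the estimator and of the Hessian.
The identity shows that the score is centered, and then transfers its central limit theorem to the estimator.
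The same identity shows that, under the original assumptions, the conclusion holds exactly when the expected Hessian is invertible.

\begin{thebibliography}{99}

\bibitem[Artstein and Wets(1995)]{AW}
Z.~Artstein and R.~J.-B. Wets.
Consistency of minimizers and the SLLN for stochastic programs.
\emph{Journal of Convex Analysis}, 2:1--17, 1995.

\bibitem[Cram\'er(1946)]{Cramer}
H.~Cram\'er.
\emph{Mathematical Methods of Statistics}.
Princeton University Press, 1946.

\bibitem[Ding et~al.(2018)]{Ding}
B.~Ding, H.~Nori, P.~Li, and J.~Allen.
Comparing population means under local differential privacy: with significance and power.
In \emph{AAAI}, 2018.

\bibitem[Duchi et~al.(2013)]{DJW}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright.
Local privacy and statistical minimax rates.
In \emph{FOCS}, 2013.

\bibitem[Ferguson(1996)]{Ferguson}
T.~S. Ferguson.
\emph{A Course in Large Sample Theory}.
Chapman \& Hall, 1996.

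\bibitem[Hess(1996)]{Hess}
C.~Hess.
Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator.
\emph{Annals of Statistics}, 24(3):1298--1315, 1996.

\bibitem[Hjort and Pollard(2011)]{HP}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Preprint, 1993; posted on arXiv in 2011.

\bibitem[Huber(1967)]{Huber}
P.~J. Huber.
The behavior of maximum likelihood estimates under nonstandard conditions.
In \emph{Proceedings of the Fifth Berkeley Symposium}, volume~1, pages 221--233, 1967.

\bibitem[Jennrich(1969)]{Jennrich}
R.~I. Jennrich.
Asymptotic properties of non-linear least squares estimators.
\emph{Annals of Mathematical Statistics}, 40(2):633--643, 1969.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately?
\emph{SIAM Journal on Computing}, 40(3):793--826, 2011.

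\bibitem[Kuchibhotla(2018)]{Kuchibhotla}
A.~K. Kuchibhotla.
Deterministic inequalities for smooth M-estimators.
arXiv:1809.05172, 2018.

\bibitem[Landau(1914)]{Landau}
E.~Landau.
Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen.
\emph{Proceedings of the London Mathematical Society (2)}, 13:43--49, 1914.

\bibitem[Liu and Hu(2026)]{LH}
Y.~Liu and Q.~Hu.
Locally private online quantile regression: estimation and inference.
arXiv:2607.05312, 2026.

\bibitem[Newey and McFadden(1994)]{NM}
W.~K. Newey and D.~McFadden.
Large sample estimation and hypothesis testing.
In \emph{Handbook of Econometrics}, volume~IV, chapter~36. Elsevier, 1994.

\bibitem[Ono et~al.(2022)]{OMH}
H.~Ono, K.~Minami, and H.~Hino.
One-bit submission for locally private quasi-MLE: its asymptotic normality and limitation.
In \emph{AISTATS}, 2022.
Statement numbers refer to arXiv:2202.07194.

\bibitem[Scheff\'e(1947)]{Scheffe}
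H.~Scheff\'e.
A useful convergence theorem for probability distributions.
\emph{Annals of Mathematical Statistics}, 18(3):434--438, 1947.

\bibitem[van~der Vaart(1998)]{Vaart}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem[Wald(1949)]{Wald}
A.~Wald.
Note on the consistency of the maximum likelihood estimate.
\emph{Annals of Mathematical Statistics}, 20(4):595--601, 1949.

\bibitem[White(1982)]{White}
H.~White.
Maximum likelihood estimation of misspecified models.
\emph{Econometrica}, 50(1):1--25, 1982.

\end{thebibliography}

\appendix

\section{MATHEMATICAL NOTES}

\subsection{For Section~\ref{ssec:remark}}\label{app:remark}

\subsubsection{Proof of Lemma~\ref{lem:example}}

Let $d=k=1$ and $[\cl,\cu]=[-1,1]$.
Let $X$ and $Y$ take values in $\{-1,1\}$, with counting measure as the reference measure.
Let both the true and the provisional distribution of $X$ be uniform.
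Put $\kappa=1/C_\eta\in(0,1)$ and $a=\kappa^2/2$.
Then $W$ is uniform on $\{-1,1\}$, and $\pi(\cdot|w)$ is the true conditional distribution of $X$.
Its mean is $\lambda w$, where $\lambda=1$ for public $X$ and $\lambda=\kappa$ for private $X$.

Given $(\mu_+,\mu_-)\in[-a,a]^2$, define a conditional distribution of $Y$ by
\[
  \mathbb E[Y|X=x]=\frac{\mu_++\mu_-}{2\kappa}+\frac{\mu_+-\mu_-}{2\kappa\lambda}\,x .
\]
This is legitimate because the right side has absolute value at most $a/(\kappa\lambda)\le1/2$.
Since $Q(1|y)=(1+\kappa y)/2$, it yields $\Pr(Z=1|W=\pm1)=(1+\mu_\pm)/2$.

For the true distribution, take $(\mu_+,\mu_-)=(0,a)$.
For the model, take $(\mu_+,\mu_-)=(\beta,\gamma)$, where $\gamma=\beta^2/(2a)$ and $\beta\in\Par=[-a,a]$.
Then
\[
  4(Pm_\beta-Pm_0)=\log(1-\beta^2)+(1+a)\log(1+\gamma)+(1-a)\log(1-\gamma).
\]
By $\log(1+u)\le u$, the right side is at most $\log(1-\beta^2)+\beta^2$, which is negative for $\beta\ne0$.
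Hence $\beta^*=0$ is the unique maximizer, and it is interior to $\Par$.
The right side also equals $-\beta^2+2a\gamma+O(\beta^4)=O(\beta^4)$.
Since $P$ has finite support, $A$ is the second derivative of $Pm_\beta$ at $0$, so $A=0$.

Finally, $P(\nabla q_0)^2=1/8$, which verifies the original Assumption~15 or~19.
The remaining original assumptions concern densities, measurability, smoothness and integrability.
They hold because all variables take finitely many values and $f_\beta$ is a polynomial in $\beta$. \qed

\subsubsection{Proof of Lemma~\ref{lem:singular}}

Since $q_{\beta^*}\le1$, we have $B\succeq P\nabla q_{\beta^*}\nabla q_{\beta^*}^\top\succ0$.
Choose $v\ne0$ with $Av=0$.
Equations \eqref{eq:key} and \eqref{eq:clt} and the limit $H_n\to A$ were obtained without inverting $A$.
Thus, almost surely, $\|H_nv\|\to0$ and
\[
  |\sqrt n\,v^\top P_ns|\le\|H_nv\|\,\sqrt n\|h_n\|\qquad\text{for all large }n .
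\]
For any $L,\rho>0$, it follows that
\[
  \limsup_{n\to\infty}\Pr(\sqrt n\|h_n\|\le L)
  \le\lim_{n\to\infty}\Pr(|\sqrt n\,v^\top P_ns|\le\rho)=\Pr(|N|\le\rho),
\]
where $N\sim\mathcal N(0,v^\top Bv)$.
Because $v^\top Bv>0$, the last probability tends to $0$ as $\rho\downarrow0$. \qed

\subsection{For Section~\ref{sec:example}}\label{app:Psi}

We prove Lemma~\ref{lem:Psi}.
Let $F_0$ be the distribution function of $\varphi$.
Integrating the identity $t(y)=\cu-\int_{\cl}^{\cu}\mathbf 1[y\le u]\,du$ against $\varphi(y-\theta)$ gives
\[
  \Psi(\theta)=\frac12+\frac1{2C_\eta}-\frac1{(\cu-\cl)C_\eta}\int_{\cl-\theta}^{\cu-\theta}F_0(u)\,du .
\]
Since $F_0'=\varphi$ is bounded and continuous, differentiating twice gives the claim. \qed

\end{document}
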